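\documentclass{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assmp}{Assumption}
\newcommand{\ttl}[1]{\textbf{\textit{(#1).}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\ec}{\mathcal{E}}
\newcommand{\rc}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sn}{span}

\begin{document}

\title{\textbf{Minimax Regret of Distributed Online Model Updates on Every Network for Linearly Parameterized Additive Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
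\maketitle

\begin{abstract}
We study a network whose measured output is the average of unknown local input-output maps. Each sub-system sees its own input and the broadcast output, exchanges messages with its neighbors once per sample, and predicts its own contribution. For bounded, linearly parameterized maps, with no limit on dimension or message size, we determine the minimax squared-error regret on every connected graph up to universal constants. If the model is accurate up to zero-mean noise of level $\sigma$, and the parameter is constant on each of $S$ time intervals, the regret over $T$ samples has order $\min\{T,\sigma\sqrt{ST}+\min_r[S(r+1)+T\gamma(r)]\}$. If the measurements are arbitrary but bounded, and $T$ is at least the squared diameter, the regret against the best fixed model has order $\kappa\sqrt T$. The graph quantities $\gamma(r)$ and $\kappa$ are values of semidefinite programs that measure how well a network average can be hidden from local observers. On a tree, $\kappa$ has the order of the mean square root of the distance between nodes, which can be polynomially smaller than the bounds given by the diameter and the spectral gap. We also show that the existing update for this architecture can have linear regret.
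\\[1ex]
\textit{keywords}: Model identification, distributed optimization, online optimization, minimax regret, networked systems.
\end{abstract}

\section{Introduction}
Predictive controllers rely on models, and the model of a large network has to be maintained while the network operates. In a distribution grid, the voltages can be announced to every device, but each device knows only its own power injection. Khatana, Chang and Wang~\cite{kcw} describe such a system by the additive model
\begin{align}\label{eq:model}
y(t)=\frac1N\sum_{i=1}^N\phi_i(u_i(t),\theta_i).
\end{align}
Sub-system $i$ holds the input $u_i(t)$ and updates the parameter $\theta_i$. A fusion center broadcasts the output, and neighbors communicate once per sample.

The difficulty is that no sub-system observes the prediction error of the network. It knows the output, but it learns what distant sub-systems predicted only after a delay. This article asks how accurately a given network can maintain~\eqref{eq:model}, and which update achieves that accuracy.

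\subsection{Literature Review}
The closest work is~\cite{kcw}, which builds on~\cite{chang} and states an $O(\sqrt T)$ regret bound for a reformulated loss with a slack variable. Proposition~\ref{prop:slack} shows that this loss does not control the prediction error. Learning with features divided among agents has also been studied for a fixed data set or objective~\cite{ying,yarmoshik}, and for agents that pass on predictions of a sample before the final prediction is made~\cite{collina,kearns,bateni}. Here the prediction is due before any message about the sample is sent.

In decentralized online optimization, the agents hold separate losses and learn a common parameter~\cite{yuan,wan,qiu}. The network factor for convex losses is $\varrho^{-1/4}$ up to logarithms, where $\varrho$ is the spectral gap, with a lower bound on a particular family of graphs~\cite{wan}. Those results do not cover~\eqref{eq:model}, whose loss is not a sum of local losses. The best guarantees we know for~\eqref{eq:model} come from computing each error exactly and combining gradient descent~\cite{clw} with the reduction for delayed feedback~\cite{wo}. On a graph of diameter $D$ this gives regret $O(D)$ for exact data and $O(\sqrt{DT})$ for arbitrary bounded data. We know of no matching bounds that hold graph by graph.

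We prove the following. The first two results concern bounded, linearly parameterized maps of unrestricted dimension, and hold up to universal constants.
\begin{enumerate}
\item For an accurate model with noise and abrupt changes, we find the minimax regret for every connected graph and every horizon (Theorem~\ref{thm:accurate}). The network contributes an \emph{additive} term.
\item For arbitrary bounded measurements, we find the minimax regret for every connected graph and every $T\ge D^2$ (Theorem~\ref{thm:mismatch}). The network now contributes a \emph{factor} $\kappa$. There are trees with $\kappa=O(1)$ on which $\sqrt D$ and $\varrho^{-1/4}$ both grow polynomially in $N$.
\item For bounded nonlinear maps that are Lipschitz in a bounded finite-dimensional parameter, mixtures of local models attain regret logarithmic in $T$ under exact measurements and a fixed number of changes (Corollary~\ref{cor:nonlinear}). Convexity is not needed.
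\end{enumerate}
The lower bounds allow unlimited computation, memory and message size, and use dimensions that grow with $N$ and $T$. On a general graph the optimal algorithms send $O(N)$ output-sized vectors per link per round and keep $O(D)$ past samples. For an accurate model, one vector in each direction is enough to come within a factor $O(\log N)$ of the optimum, and within a constant on trees. We make no formal privacy claim.

Several tools are borrowed: interleaved learners~\cite{wo}, mini-batches~\cite{dekel}, the treatment of constraints in~\cite{cutkosky}, and positive real adaptation filters~\cite{landau}. The new ingredients are the graph quantities, the design of the filter from them, and the constructions that show them to be necessary.

Section~\ref{sec:frame} specifies the system. Section~\ref{sec:reform} examines the slack reformulation and replaces it. Sections~\ref{sec:acc} and~\ref{sec:mis} prove the two theorems. Section~\ref{sec:ex} evaluates them on specific networks, and Section~\ref{sec:end} concludes.

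\subsection{Definitions and Notation}
The graph $\G$ is undirected and connected, with $N\ge2$ nodes, distance $d(i,j)$ and diameter $D$. Let $B_i(r)=\{j:d(i,j)\le r\}$, and let $\mu(A)=|A|/N$ for a set $A$ of nodes. For vectors $z=(z_1,\dots,z_N)$ and $m\in\R^N$, write $\bar z=\frac1N\sum_jz_j$ and $m\cdot z=\sum_jm_jz_j$. We call $z$ a \emph{unit field} if $\|z_j\|\le1$ for all $j$. Unmarked norms are Euclidean or spectral, $e_0,e_1,\dots$ are coordinate vectors, and $\Proj$ is the projection onto the unit ball. The letters $c,C$ denote positive universal constants, and $f\asymp g$ means $cg\le f\le Cg$. The \emph{reflection of} a subspace is the orthogonal map that equals $-\mathbf I$ on it and $\mathbf I$ on its orthogonal complement.

\section{Agent Based System Framework}\label{sec:frame}
Each round $t=1,\dots,T$ has three steps. First, agent $i$ observes $u_i(t)$ and issues a local prediction $z_i(t)$. The network prediction is $\bar z(t)$. Second, the fusion center broadcasts the measurement $y(t)$. Third, neighbors exchange messages once. As in~\cite{kcw}, the fusion center does not relay messages between agents. Thus $z_i(t)$ is a function of a shared random seed and of
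\begin{align}\label{eq:view}
\{u_j(s):s+d(i,j)\le t\},\qquad\{y(s):s<t\}.
\end{align}
We call this information the \emph{view} of agent $i$. An \emph{algorithm} is any family of bounded measurable functions of the views. It may depend on $\G$, $T$, the dimensions, and the numbers $S,\sigma$ below.

\begin{assmp}\label{as:lin}
The maps are $\phi_i(u_i(t),\theta_i)=\U_i(t)\theta_i$, with $\|\U_i(t)\|\le1$ and $\|\theta_i\|\le1$.
\end{assmp}
The regressor $\U_i(t)$ may be any known nonlinear function of the input, and we identify it with the input.

\begin{assmp}\label{as:acc}
The measurement is $y(t)=y^\star(t)+n(t)$, where $y^\star(t)$ is given by~\eqref{eq:model} with a parameter $\theta^\star(t)$ that changes at most $S-1$ times, $1\le S\le T$. Given the seed, the past, and the current inputs and parameter, $n(t)$ has mean zero and $\EE\|n(t)\|^2\le\sigma^2$.
\end{assmp}
The inputs may be generated by feedback, and no excitation is assumed. We use two performance measures:
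\begin{align*}
\ec_T&=\textstyle\EE\sum_{t}\|\bar z(t)-y^\star(t)\|^2,\\
\rc_T&=\textstyle\sum_t\|\bar z(t)-y(t)\|^2\\
&\quad-\min_{\|\theta_i\|\le1}\textstyle\sum_t\|\frac1N\sum_i\U_i(t)\theta_i-y(t)\|^2 .
\end{align*}
The first equals the expected regret against the true parameter sequence. Let $\ec_T^\star$ be its minimax value under Assumptions~\ref{as:lin} and~\ref{as:acc}. Let $\rc_T^\star$ be the minimax value of $\EE\rc_T$ under Assumption~\ref{as:lin} and $\|y(t)\|\le1$. In both cases we take the supremum over the parameter and output dimensions.

\section{Model Update Problem and the Distributed Reformulation}\label{sec:reform}
The update of~\cite{kcw} is gradient descent in $(\theta,w)$, with steps $\eta_t$ proportional to $t^{-1/2}$, on a multiple of
\begin{align}\label{eq:slack}
\textstyle\sum_i\|\phi_i(u_i(t),\theta_i)-y(t)-(\mathbf Pw)_i\|^2,
\end{align}
where $\mathbf P$ is, for instance, the graph Laplacian. The slack $w$ can absorb the differences between the agents for one sample. It cannot do so for all samples at once, and the equivalence asserted in~\cite[Lemma~1]{kcw} fails.

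\begin{proposition}\label{prop:slack}\ttl{A shared slack biases the model}
There is a noiseless scalar linear system with two agents on which this update has $\rc_T/T\to1/32$.
\end{proposition}
\begin{proof}
Let $\phi_i=u_i\theta_i$ and $\theta^\star=(1,0)$, and let $(u_1,u_2)$ cycle through $\pm(1,0),\pm(0,1)$. With $v=w_1-w_2$, the sum of~\eqref{eq:slack} over one period is
\[
2(\theta_1-\tfrac12)^2+2\theta_2^2+8v^2+\tfrac12 .
\]
One period of updates therefore maps $x=(\theta_1-\frac12,\theta_2,v)$ to $(\mathbf I-\eta_t\mathbf H)x+O(\eta_t^2(1+\|x\|))$, with $\mathbf H$ diagonal and positive definite. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, we have $x\to0$. The squared prediction error tends to $1/16$ on half of the rounds and to zero on the others, while $\theta^\star$ has zero loss.
\end{proof}

Instead of using a slack, we extrapolate the network average from a ball. For a unit field $a$, let $H_i(r)=\sn\{a_j:j\in B_i(r)\}$, let $\Pi_i(r)$ be the orthogonal projection onto $H_i(r)$, and put
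\[
\delta_i(r;a)=\|\bar a-\Pi_i(r)\bar a\|.
\]
Equivalently, $\delta_i(r;a)^2$ is the conditional variance of the average of a Gaussian field with covariances $\ip{a_j}{a_k}$, given its values on $B_i(r)$. For integers $r\ge0$, define
\begin{align}
\gamma(r)&=\max_a\ \min_i\ \delta_i(r;a)^2,\label{eq:gamma}\\
\kappa&=1+\max_a\ \frac1N\sum_{i=1}^N\sum_{k\ge0}2^{k/2}\delta_i(2^k;a).\label{eq:kappa}
\end{align}
The maxima range over unit fields, which may be taken in $\R^N$. By Schur complements, both are semidefinite programs in the Gram matrix of $a$. Note that $\gamma(r)\le1$ and that $\delta_i(r;a)=0$ for $r\ge D$.

\begin{lemma}\label{lem:dual}\ttl{Local estimates of the average}

(i) For each $r$ there are a probability vector $\pi$, weights $m_i$ supported on $B_i(r)$, and numbers $\nu_j\ge0$ with $\sum_j\nu_j\le\gamma(r)+1/T$, such that for all vectors $z_1,\dots,z_N$,
\begin{align}\label{eq:dual1}
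\textstyle\sum_i\pi_i\|m_i\cdot z-\bar z\|^2\le\sum_j\nu_j\|z_j\|^2 .
\end{align}

(ii) For $2^k<D$ there are weights $m_{ik}$ supported on $B_i(2^k)$ and numbers $\beta_{ik}>0$ such that for every unit field $z$,
\begin{align}\label{eq:dual2}
\frac1N\sum_{i,k}2^{k/2}\Big(\beta_{ik}+\frac{\|m_{ik}\cdot z-\bar z\|^2}{\beta_{ik}}\Big)\le2\kappa .
\end{align}
\end{lemma}
\begin{proof}
The Gram matrices of unit fields form the compact convex set $\mathcal A=\{\mathbf A\succeq0:\mathbf A_{jj}\le1\}$. We have $\|m\cdot a-\bar a\|^2=\ip{\mathbf A}{\mathbf E_m}$, where $\mathbf E_m=(m-1_N/N)(m-1_N/N)^\top$. We use the minimax theorem for continuous convex-concave functions on convex sets, one of which is compact~\cite{sion}.

(i) Let $\mathcal M$ be the convex hull of the matrices $\mathbf E_m$ with $m$ supported on some ball of radius $r$. Then
\[
\gamma(r)=\max_{\mathbf A\in\mathcal A}\inf_{\mathbf E\in\mathcal M}\ip{\mathbf A}{\mathbf E}=\inf_{\mathbf E\in\mathcal M}\max_{\mathbf A\in\mathcal A}\ip{\mathbf A}{\mathbf E}.
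\]
Choose $\mathbf E$ within $1/T$ of the infimum. The inner maximization is strictly feasible, so semidefinite duality gives $\nu\ge0$ with $\mathbf E\preceq\operatorname{diag}(\nu)$ and $\sum_j\nu_j\le\gamma(r)+1/T$. Group the terms of the convex combination $\mathbf E$ by the center of the ball. Replacing the vectors $m$ in each group by their weighted mean gives~\eqref{eq:dual1}, by convexity.

(ii) The left side of~\eqref{eq:dual2} is affine in the Gram matrix and jointly convex in $(m,\beta)$. For a fixed field its infimum is $\frac2N\sum_{i,k}2^{k/2}\delta_i(2^k;z)$. Its minimax value is therefore $2(\kappa-1)$, which is less than $2\kappa$.
\end{proof}

\section{Online Model Update Algorithm}\label{sec:acc}
Algorithm~\ref{alg:one} performs gradient descent on the surrogate $\frac12\sum_i\pi_i\|m_i\cdot z(t)-y(t)\|^2$. A gradient requires $2r$ exchanges. Two copies of the parameter take turns, so that each is updated while the other is in use.

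\begin{algorithm}[ht]
\caption{Update from Local Residuals}\label{alg:one}
Set $L=2r+1$, $\omega_j=1/N+\nu_j$, $\theta_j^0=\theta_j^1=0$, and $1/\eta=\max\{8L,\sigma\sqrt{T/S}\}$\;
\For{consecutive blocks $I_b$ of $L$ rounds}{
Let $\theta_j$ stand for the copy $\theta_j^{b\bmod2}$\;
For $t\in I_b$, agent $j$ predicts $z_j(t)=\U_j(t)\theta_j$\;
Node $i$ collects $\varepsilon_i(t)=m_i\cdot z(t)-y(t)$ and returns it to $B_i(r)$\;
Before block $b+2$, agent $j$ computes $g_{b,j}=\sum_{t\in I_b}\U_j(t)^\top\sum_i\pi_i(m_i)_j\varepsilon_i(t)$ and sets $\theta_j\leftarrow\Proj(\theta_j-\eta g_{b,j}/\omega_j)$\;
}
\end{algorithm}

\begin{lemma}\label{lem:up1}\ttl{Regret of Algorithm~\ref{alg:one}}
Let Assumptions~\ref{as:lin} and~\ref{as:acc} hold, and let the weights satisfy~\eqref{eq:dual1} with $\gamma':=\sum_j\nu_j\le2$. Then
\[
\ec_T\le C\big(\sigma\sqrt{ST}+S(r+1)+T\gamma'\big).
\]
\end{lemma}
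\begin{proof}
Let $\|\theta\|_\omega^2=\sum_j\omega_j\|\theta_j\|^2$, with dual norm $\|\cdot\|_*$, and note that $\sum_j\omega_j\le3$. Define the isometry $\J y=(\sqrt{\pi_i}\,y)_i$ and the linear maps
\[
\X_t\theta=\big(\sqrt{\pi_i}\textstyle\sum_j(m_i)_j\U_j(t)\theta_j\big)_i .
\]
By~\eqref{eq:dual1}, $\|\X_t\theta\|^2\le2\|\theta\|_\omega^2$.

Let $\theta^{(b)}$ be the parameter used in block $b$, and let $\vartheta^{(b)}$ be the true parameter in its first round. For $t\in I_b$ put
\[
\rho_t=\X_t\theta^{(b)}-\J y^\star(t),\qquad\rho_t'=\X_t\vartheta^{(b)}-\J y^\star(t).
\]
Inequality~\eqref{eq:dual1} gives
\begin{align}\label{eq:transfer}
\|\bar z(t)-y^\star(t)\|^2\le2\|\rho_t\|^2+2\gamma'.
\end{align}
It also gives $\|\rho_t'\|^2\le\gamma'$ in blocks without a change, and $\|\rho'_t\|\le4$ in all blocks.

We have $g_b=\sum_{t\in I_b}\X_t^\top(\rho_t-\J n(t))$. The noise terms are martingale differences, so
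\begin{align*}
\EE\|g_b\|_*^2&\le4L\,\EE\textstyle\sum_{t\in I_b}\|\rho_t\|^2+4|I_b|\sigma^2,\\
\EE\ip{g_b}{\theta^{(b)}-\vartheta^{(b)}}&=\EE\textstyle\sum_{t\in I_b}\ip{\rho_t}{\rho_t-\rho_t'}\\
&\ge\tfrac12\EE\textstyle\sum_{t\in I_b}(\|\rho_t\|^2-\|\rho_t'\|^2).
\end{align*}
Because the projection is nonexpansive,
\begin{align*}
2\eta\ip{g_b}{\theta^{(b)}-\vartheta^{(b)}}&\le\|\theta^{(b)}-\vartheta^{(b)}\|_\omega^2\\
&\quad-\|\theta^{(b+2)}-\vartheta^{(b)}\|_\omega^2+\eta^2\|g_b\|_*^2 .
\end{align*}
Each copy meets at most $S$ intervals of constant $\vartheta^{(b)}$, and the squared distances are at most $12$. Telescoping yields
\begin{align}\label{eq:descent}
\sum_b\ip{g_b}{\theta^{(b)}-\vartheta^{(b)}}\le\frac{12S}\eta+\frac\eta2\sum_b\|g_b\|_*^2 .
\end{align}
Taking expectations and using $\eta\le1/(8L)$, we obtain
\[
\frac14\EE\sum_t\|\rho_t\|^2\le\frac{12S}\eta+2\eta\sigma^2T+\frac{T\gamma'}2+8LS .
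\]
The choice of $\eta$ and~\eqref{eq:transfer} finish the proof.
\end{proof}

The next lemma shows that nothing is gained by nonlinear processing or by exchanging raw inputs. A known part of the plant is used to conceal an unknown part from every ball.

\begin{lemma}\label{lem:low1}\ttl{Lower bounds for an accurate model}
For every $r\ge0$,
\begin{align}
\ec_T^\star&\ge c\min\{T,\ S+\sigma\sqrt{ST}\},\label{eq:lowstat}\\
\ec_T^\star&\ge c\min\{S(r+1),\ T\gamma(r)\}.\label{eq:lownet}
\end{align}
The second bound holds for noiseless data with $N+1$ outputs.
\end{lemma}
\begin{proof}
Divide time into blocks of length $L$, and group the blocks into at most $S$ epochs of at most $\lceil T/(SL)\rceil$ blocks each. Draw independent uniform signs $\xi_b$, $b\ge1$. During an epoch, let every agent have the parameter
\begin{align}\label{eq:prior}
\theta_i^\star=\alpha e_0+\epsilon\textstyle\sum_{b\text{ in the epoch}}\xi_be_b .
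\end{align}
Its norm is at most one if $\alpha^2\le\frac12$ and $\epsilon^2\le\frac14\min\{1,SL/T\}$.

For~\eqref{eq:lowstat}, take $\alpha=0$, $L=1+\lfloor\sigma\sqrt{T/S}\rfloor$, and the largest allowed $\epsilon$. Use Gaussian noise and the regressor $e_b^\top$ in block $b$. At most $L-1$ samples of a block precede a prediction. Their laws under $\xi_b=\pm1$ have relative entropy at most $2(L-1)\epsilon^2/\sigma^2\le1$, or zero if $L=1$. By Pinsker's inequality, the sign of the prediction is wrong with probability at least $c$. Hence $\ec_T\ge cT\epsilon^2$, which is~\eqref{eq:lowstat}.

For~\eqref{eq:lownet}, we may assume $\lambda:=\sqrt{\gamma(r)}>0$. Let $a$ attain~\eqref{eq:gamma} in $\R^N$, and let $h\in\R^{N+1}$ be a unit vector orthogonal to $\R^N$. Define
\begin{align*}
v_i&=\lambda\,(\bar a-\Pi_i(r)\bar a)/\delta_i(r;a)^2,\\
c_0&=1+\|\bar v\|^2,\qquad q_i=v_i+(c_0-\ip{v_i}{\bar v})h .
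\end{align*}
Since $\delta_i(r;a)\ge\lambda$ for all $i$, we have $\|v_i\|\le1$, $c_0\le2$ and $\|q_i\|^2\le10$. Moreover $\bar q=\bar v+h$, and
\begin{align}\label{eq:qprop}
\ip{q_i}{\bar a}=\lambda,\quad\ip{q_i}{\bar q}=c_0,\quad q_i\perp a_j\text{ if }d(i,j)\le r .
\end{align}
Take $L=\lfloor r/2\rfloor+1$, $\epsilon^2=\frac18\min\{\gamma(r),SL/T\}$ and $\alpha=-c_0\epsilon/\lambda$. These values are allowed in~\eqref{eq:prior}. With independent Haar-distributed orthogonal matrices $\OO_t$, use in block $b$ the regressors
\[
\U_i(t)=\tfrac14\OO_t\big(a_ie_0^\top+\xi_bq_ie_b^\top\big).
\]
They have norm at most one. The exact output is $y(t)=\OO_ty_0$, where $y_0=\frac\epsilon4(\bar q-c_0\bar a/\lambda)$. By~\eqref{eq:qprop}, $y_0\perp q_i$ for every $i$. Also $\ip h{y_0}=\epsilon/4$.

\smallskip
\textit{Claim: $\EE\ip{\OO_th}{z_i(t)}=0$ for all $i$ and $t$.}

Let $t$ lie in block $b$. The inputs from this block in the view of agent $i$ belong to nodes of $B_i(L-1)$. Any two such nodes are within distance $r$. Thus the reflection $\mathbf R$ of $\sn\{q_j:j\in B_i(L-1)\}$ fixes $y_0$ and every $a_j$ with $j\in B_i(L-1)$. The reflection $\mathbf R'$ of $\sn\{q_i,h\}$ fixes $a_i$.

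Replace $\xi_b$ by $-\xi_b$, replace $\OO_s$ by $\OO_s\mathbf R$ for the earlier rounds $s$ of the block, and replace $\OO_t$ by $\OO_t\mathbf R'$. This transformation preserves the joint law. It leaves the view~\eqref{eq:view} unchanged, because the only datum from round $t$ in that view is $\U_i(t)$. It reverses $\OO_th$, which proves the claim.

\smallskip
Averaging over $i$ gives $\EE\ip{\OO_th}{y(t)-\bar z(t)}=\epsilon/4$. Therefore $\ec_T\ge T\epsilon^2/16$, which is~\eqref{eq:lownet}.
\end{proof}

\begin{theorem}\label{thm:accurate}\ttl{Minimax regret for an accurate model}
Under Assumptions~\ref{as:lin} and~\ref{as:acc}, with unrestricted dimensions and message size, every connected graph satisfies
\[
\ec_T^\star\asymp\min\Big\{T,\ \sigma\sqrt{ST}+\min_{r\ge0}\big[S(r+1)+T\gamma(r)\big]\Big\}
\]
for all $1\le S\le T$ and $\sigma\ge0$.
\end{theorem}
\begin{proof}
Predicting zero costs at most $T$. Together with Lemmas~\ref{lem:dual} and~\ref{lem:up1}, this gives the upper bound. For the lower bound, let $r_*$ be the least $r$ with $T\gamma(r)\le S(r+1)$. The inner minimum is at most $2S(r_*+1)$. If $r_*\ge1$, then~\eqref{eq:lownet} at $r_*-1$ gives $\ec_T^\star\ge cSr_*$. The case $r_*=0$ and the noise term are covered by~\eqref{eq:lowstat}.
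\end{proof}

The same update applies to nonlinear Lipschitz models of the kind considered in~\cite{kcw}.

\begin{corollary}\label{cor:nonlinear}\ttl{Nonlinear local maps}
In place of Assumption~\ref{as:lin}, suppose that $\theta_i$ lies in the unit ball of $\R^p$, that $\|\phi_i\|\le1$, and that $\phi_i$ is $\Lambda$-Lipschitz in $\theta_i$. Let Assumption~\ref{as:acc} hold with $\sigma=0$. If the agents may predict with convex combinations of their local models, then for every $r$ they can achieve
\[
\ec_T\le C\big(S(r+1)\,p\log(2+\Lambda T)+T\gamma(r)\big).
\]
\end{corollary}
\begin{proof}
Take a $1/(\Lambda T)$-net of the ball with $M\le(1+2\Lambda T)^p$ points. Let the columns of $\U_i(t)$ be the values of $\phi_i(u_i(t),\cdot)$ on the net. This matrix has norm at most one from $\ell_1$ to $\ell_2$. Let each agent keep a point of the probability simplex, and replace its projected step by a mirror step~\cite{beck} for
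\[
\psi(x)=2\textstyle\sum_l(x_l+1/M)\log(x_l+1/M).
\]
On the simplex, $\psi$ is $1$-strongly convex in $\ell_1$, and its Bregman divergence $D_\psi$ is at most $4\log(M+1)$. A mirror step from $x$ to $x^+$ along a vector $g$ satisfies
\[
\ip g{x-x'}\le D_\psi(x',x)-D_\psi(x',x^+)+\tfrac12\|g\|_\infty^2
\]
for every $x'$ in the simplex. With $\ell_1$ norms in $\|\cdot\|_\omega$, this gives~\eqref{eq:descent} with $24S\log(M+1)$ in place of $12S$. Compare with the net points nearest to the true parameters, so that $\|\rho_t'\|\le\sqrt{\gamma'}+1/T$ in blocks without a change. The rest of the proof of Lemma~\ref{lem:up1} is unchanged.
\end{proof}

For $r=D$ the bound is logarithmic in $T$. The local computation is exponential in $p$, but not in $N$.

\smallskip
\textit{Implementation with short messages.} Let $\tau(r)=1-\max_i\mu(B_i(r))$, and let node $o$ attain the maximum. Put $\pi_o=1$ and $(m_o)_j=1/N$ on $B_o(r)$. By the Cauchy--Schwarz inequality,~\eqref{eq:dual1} holds with $\nu_j=\tau(r)/N$ outside the ball and $\nu_j=0$ inside. So Lemma~\ref{lem:up1} applies with $\gamma'=\tau(r)^2$. Partial sums move up a breadth-first tree and residuals move down, with one vector per link in each direction per round. We call this the \emph{single-center} version.

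If $\sigma=0$, the sum over a block may also be replaced by $|I_b|$ times one uniformly drawn term, provided that the data of the block do not depend on the draw. This preserves the mean of $g_b$ and the bound on its second moment. Each agent then stores only two past regressors.

\section{Online Model Updates under Model Mismatch}\label{sec:mis}
We now drop Assumption~\ref{as:acc}. To compete with the best fixed model, an agent revises its estimate of each past gradient as information arrives from larger balls. It also gives extra weight to recent gradients through a positive real filter. The filter produces a negative quadratic term at each time scale, and that term absorbs the estimation error at the same scale.

Take $m_{ik},\beta_{ik}$ from Lemma~\ref{lem:dual}(ii), and put $m_{ik}=1_N/N$ for $2^k\ge D$. With sums over the indices satisfying $2^k<D$, define
\begin{align*}
\kappa_i&=1+\textstyle\sum_k2^{k/2}\beta_{ik},&p_{ik}&=2^{k/2}\beta_{ik}/\kappa_i,\\
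\lambda_k&=1-2^{-k},&F_i(r)&=1+\textstyle\sum_kp_{ik}\lambda_k^r,
\end{align*}
where $0^0=1$. The function $F_i$ is nonincreasing and takes values in $[1,2]$.

Following~\cite{cutkosky}, let $\mathcal C_x$ be the identity if $\|x\|\le1$, and otherwise the projection onto $\{g:\ip gx\ge0\}$. This map is nonexpansive and fixes zero. For $\|\vartheta\|\le1$,
\begin{align}\label{eq:constraint}
\ip g{\Proj(x)-\vartheta}\le\ip{\mathcal C_xg}{x-\vartheta}.
\end{align}
To verify this when $\|x\|>1$, put $\theta=x/\|x\|$. If $\ip g\theta\ge0$, the right side exceeds the left by $\ip g{x-\theta}\ge0$. Otherwise it exceeds the left by $-\ip g\theta(1-\ip\theta\vartheta)\ge0$.

\begin{algorithm}[ht]
\caption{Multiscale Update at Sub-system $i$}\label{alg:two}
Set $\eta_i=1/(\kappa_i\sqrt T)$, and $g_{ik}(s)=0$ for $s\le0$\;
\For{$t=1,\dots,T$}{
For each $k$ with $s=t-2^k\ge1$, compute $g_{ik}(s)=\mathcal C_{x_i(s)}\big[\U_i(s)^\top(m_{ik}\cdot z(s)-y(s))\big]$\;
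$x_i(t)=-\eta_i\sum_{k\ge0}\sum_{2^k\le r<2^{k+1}}F_i(r)g_{ik}(t-r)$\;
Predict $z_i(t)=\U_i(t)\Proj(x_i(t))$\;
Send $z_i(t)$ and newly received predictions to the neighbors\;
}
\end{algorithm}

Terms older than $2D$ rounds use exact gradients, so they can be kept in recursively updated sums.

\begin{lemma}\label{lem:up2}\ttl{Regret of Algorithm~\ref{alg:two}}
Under Assumption~\ref{as:lin}, every sequence with $\|y(t)\|\le1$ satisfies $\rc_T\le81\kappa\sqrt T$.
\end{lemma}
\begin{proof}
Put $g_i(t)=\mathcal C_{x_i(t)}[\U_i(t)^\top(\bar z(t)-y(t))]$, extended by zero outside $1\le t\le T$. Then $\|g_i(t)\|\le2$. If $\vartheta$ is the best fixed parameter, convexity and~\eqref{eq:constraint} give
\begin{align}\label{eq:linear}
\rc_T\le\frac2N\sum_i\sum_t\ip{g_i(t)}{x_i(t)-\vartheta_i}.
\end{align}
Fix $i$ and omit it from the notation. For $2^k<D$, define
\begin{align*}
Q_k&=\textstyle\sum_{s,t}\lambda_k^{|t-s|}\ip{g(s)}{g(t)},\\
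h_k(s)&=\textstyle\sum_{2^k\le r<2^{k+1}}F(r)g(s+r),\\
E_k&=\textstyle\sum_{s=1}^T\|m_{k}\cdot z(s)-\bar z(s)\|^2 .
\end{align*}

\textit{Claim: $\sum_s\|h_k(s)\|^2\le36\cdot2^kQ_k$.}

For complex $\zeta$ with $|\zeta|=1$, let $P(\zeta)=\sum_{2^k\le r<2^{k+1}}F(r)\zeta^r$. Then $|P(\zeta)|\le2^{k+1}$. Monotonicity of $F$ gives $|(1-\zeta)P(\zeta)|\le4$. Hence $|1-\lambda_k\zeta|\,|P(\zeta)|\le6$, and
\[
\sum_{r\in\mathbb Z}\lambda_k^{|r|}\zeta^r=\frac{1-\lambda_k^2}{|1-\lambda_k\zeta|^2}\ge\frac{|P(\zeta)|^2}{36\cdot2^k}.
\]
Parseval's identity proves the claim.

\smallskip
Let $G=\sum_tg(t)$. Since $F(0)\sum_t\|g(t)\|^2\le8T$,
\[
2\sum_{s<t}F(t-s)\ip{g(s)}{g(t)}\ge\|G\|^2+\sum_kp_kQ_k-8T .
\]
The algorithm uses $g_k(s)$ in place of $g(s)$. Since $\mathcal C_x$ is nonexpansive, $\sum_s\|g_k(s)-g(s)\|^2\le E_k$. By the claim,
\begin{align*}
\big|\textstyle\sum_s\ip{g_k(s)-g(s)}{h_k(s)}\big|&\le6\sqrt{2^kQ_kE_k}\\
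&\le\tfrac12p_kQ_k+18\cdot2^kE_k/p_k .
\end{align*}
Substitute the formula for $x(t)$ and apply the last two displays. The terms $Q_k$ cancel, and
\begin{align*}
&\textstyle\sum_t\ip{g(t)}{x(t)-\vartheta}\\
&\quad\le\|G\|-\tfrac\eta2\|G\|^2+4\eta T+18\eta\textstyle\sum_k2^kE_k/p_k\\
&\quad\le\big(\tfrac{\kappa_i}2+4\big)\sqrt T+\tfrac{18}{\sqrt T}\textstyle\sum_k2^{k/2}E_k/\beta_k .
\end{align*}
Average over $i$ and apply~\eqref{eq:dual2} to each unit field $z(s)$. The result is at most $(\frac92+36\kappa)\sqrt T$. Now use~\eqref{eq:linear} and $\kappa\ge1$.
\end{proof}

A matching lower bound has to exploit all scales at once, without dividing the norm of the regressor among them. We give each parameter coordinate a random sign and a deadline. As the deadline approaches, the sign is concealed at smaller and smaller radii. Different scales then act on different coordinates in any one round, while their effects add up on each coordinate over time.

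\begin{lemma}\label{lem:low2}\ttl{Lower bound under mismatch}
If $T\ge D^2$, then $\rc_T^\star\ge\kappa\sqrt T/136$.
\end{lemma}
\begin{proof}
First, $\rc_T^\star\ge\sqrt T$. Indeed, take $\U_i(t)=e_t^\top$ and independent uniform signs $y(t)$. Every algorithm has expected loss at least $T$, whereas $\theta_i=T^{-1/2}\sum_ty(t)e_t$ has loss $(\sqrt T-1)^2$.

Let $a$ attain~\eqref{eq:kappa} in $\R^N$. Put
\[
\Delta_{ik}=(\Pi_i(2^{k+1})-\Pi_i(2^k))\bar a,\qquad v_{ik}=\Delta_{ik}/\|\Delta_{ik}\|,
\]
with $v_{ik}=0$ if $\Delta_{ik}=0$. Among the indices $k\ge3$ with $2^k<D$, let $\mathcal K$ consist of the even ones or the odd ones, whichever gives the larger value of
\[
K=\frac1N\sum_i\sum_{k\in\mathcal K}2^{(k-3)/2}\|\Delta_{ik}\| .
\]
Since $\delta_i(2^k;a)\le\sum_{l\ge k}\|\Delta_{il}\|$ and $\|\Delta_{il}\|\le1$,
\begin{align}\label{eq:K}
\kappa\le1+\frac4N\sum_{i,l}2^{l/2}\|\Delta_{il}\|\le21+23K .
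\end{align}

For $k\in\mathcal K$, let $W_k$ be the set of integers in $[2^{k-3},2^{k-2})$, and let $W=\bigcup_kW_k$. Fix a unit vector $f_0\in\R^D$. For each $k$, choose an orthonormal family $(f_w)_{w\in W_k}$ in $\R^D$ with $\ip{f_w}{f_0}=|W_k|^{-1/2}$. In $\R^N\otimes\R^D$, define
\[
b_i=a_i\otimes f_0,\qquad q_{iw}=v_{ik}\otimes f_w\quad(w\in W_k).
\]
Writing $\bar q_w=\frac1N\sum_iq_{iw}$, we have $\sum_{w\in W}\ip{\bar b}{\bar q_w}=K$.

\smallskip
\textit{Claim 1: If $d(i,j)\le2w$, then $q_{iw}$ is orthogonal to $b_j$ and to $q_{jw'}$ for every $w'\ne w$.}

Let $w\in W_k$ and $w'\in W_l$, so that $d(i,j)<2^{k-1}$. Recall that $v_{ik}\in H_i(2^{k+1})$ and $v_{ik}\perp H_i(2^k)$. The last space contains $a_j$. If $l\le k-2$, it also contains $v_{jl}$. If $l\ge k+2$, then $v_{ik}\in H_j(2^l)$, which is orthogonal to $v_{jl}$. If $l=k$, then $f_w\perp f_{w'}$. This proves Claim~1.

\smallskip
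Let $\xi_l$ ($1\le l\le2T$), $\chi_t$ and $\xi'_{tw}$ be uniform signs, and let $\OO_t$ be Haar orthogonal matrices, all independent. Set $\zeta_{tw}=\xi_{t+w}$ if $\chi_t=-1$, and $\zeta_{tw}=\xi'_{tw}$ if $\chi_t=1$. The data are
\begin{align*}
\U_i(t)&=\OO_t\big(b_ie_0^\top+\textstyle\sum_{w\in W}\zeta_{tw}q_{iw}e_{t+w}^\top\big),\\
y(t)&=\tfrac12(1+\chi_t)\OO_t\bar b .
\end{align*}
By Claim~1 the columns of $\U_i(t)$ are orthogonal, so $\|\U_i(t)\|\le1$. Also $\|y(t)\|\le1$.

\smallskip
\textit{Claim 2: For each $i$, the sign $\chi_t$ is independent of the pair $(z_i(t),\OO_t)$.}

Let $\mathcal V$ be the view of agent $i$ at round $t$ with $\U_i(t)$ removed, and fix $l>t$. The sign $\xi_l$ enters $\mathcal V$ only through rounds $s<t$ with $\chi_s=-1$ and $w=l-s\in W$. In such a round $y(s)=0$. The visible inputs belong to $B_i(t-s)$, whose nodes are within distance $2w$ of each other. Let $\mathbf R_s$ be the reflection of $\sn\{q_{jw}:j\in B_i(t-s)\}$. By Claim~1 it fixes $b_j$ and $q_{jw'}$, $w'\ne w$, for every $j$ in this ball.

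Reversing $\xi_l$ and replacing each such $\OO_s$ by $\OO_s\mathbf R_s$ thus preserves the joint law and leaves $\mathcal V$ unchanged. This holds for every $l>t$, so the signs $(\xi_l)_{l>t}$ are independent and uniform given $\mathcal V$. Consequently $(\mathcal V,(\zeta_{tw})_w,\OO_t)$ has the same law for both values of $\chi_t$. This triple determines $z_i(t)$, which proves Claim~2.

\smallskip
By Claim~2, $\EE[\chi_t\ip{\OO_t\bar b}{z_i(t)}]=0$ for every $i$. Hence
\[
\EE\|\bar z(t)-y(t)\|^2=\EE\|\bar z(t)-\tfrac12\OO_t\bar b\|^2+\tfrac14\|\bar b\|^2\ge\tfrac14\|\bar b\|^2 .
\]
Compare with $\theta_i=\frac12e_0-\frac1{2\sqrt T}\sum_{l=1}^{2T}\xi_le_l$, whose squared norm is $3/4$. Its loss in round $t$ is
\[
\tfrac14\big\|\chi_t\bar b+T^{-1/2}\textstyle\sum_w\zeta_{tw}\xi_{t+w}\bar q_w\big\|^2 .
\]
We have $\EE[\chi_t\zeta_{tw}\xi_{t+w}]=-\frac12$. By Claim~1 and convexity, $\|\sum_w\pm\bar q_w\|^2\le|W|\le D$ for all choices of signs. The expected loss of the comparator is therefore at most $\frac14(\|\bar b\|^2-K/\sqrt T+D/T)$ per round, and
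\[
\rc_T^\star\ge\tfrac14(K\sqrt T-D)\ge\tfrac14(K-1)\sqrt T .
\]
Together with $\rc_T^\star\ge\sqrt T$, this gives $K\sqrt T\le5\rc_T^\star$. The lemma follows from~\eqref{eq:K}.
\end{proof}

Lemmas~\ref{lem:up2} and~\ref{lem:low2} prove the second main result.

\begin{theorem}\label{thm:mismatch}\ttl{Minimax regret under mismatch}
Under Assumption~\ref{as:lin} and $\|y(t)\|\le1$, with unrestricted dimensions and message size, every connected graph satisfies
\[
\tfrac1{136}\,\kappa\sqrt T\le\rc_T^\star\le81\,\kappa\sqrt T\qquad\text{for all }T\ge D^2 .
\]
The upper bound holds for every $T$.
\end{theorem}

\section{Application Examples}\label{sec:ex}
\subsection{Evaluating the Graph Quantities}
Let $\ell=N^{-2}\sum_{i,j}\sqrt{d(i,j)}$. Recall that $\tau(r)$ is the fraction of nodes missed by the largest ball of radius $r$.

\begin{proposition}\label{prop:eval}\ttl{Geometric bounds}

(a) If $d(A,B)>2r$, then $\sqrt{\gamma(r)}\ge\min\{\mu(A),\mu(B)\}$. For every nonempty $B$, $\kappa\ge\frac{\mu(B)}N\sum_i\sqrt{d(i,B)/2}$.

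(b) On every graph, $\kappa\le6\ell$ and
\[
\tfrac14\tau\big(2r(1+\log_2N)\big)\le\sqrt{\gamma(r)}\le\tau(r).
\]

(c) On a tree, $\kappa\asymp\ell$ and $\tau(2r)\le3\sqrt{\gamma(r)}$.

(d) Suppose a symmetric stochastic matrix supported on the edges and the diagonal has second largest eigenvalue at most $1-\varrho$, with $0<\varrho\le1$. Then $\gamma(r)\le4e^{-r\sqrt\varrho}$ and $\kappa\le C\varrho^{-1/4}$.
\end{proposition}
\begin{proof}
(a) Put $a_j=e_1$ on $A$, $a_j=e_2$ on $B$, and zero elsewhere. Each ball of radius $r$ misses one of the two sets. For the second bound, put $a_j=e_1$ on $B$ and zero elsewhere. Then $\delta_i(2^k;a)=\mu(B)$ whenever $2^k<d(i,B)$.

(b) The upper bounds follow from $\delta_i(r;a)\le1-\mu(B_i(r))$ and $\ell\ge\frac12$. For the lower bound we grow balls as in~\cite{awerbuch}. Choose a remaining node, and increase a radius $R$ from zero in steps of $2r$ until the next step would at most double the number of remaining nodes in the ball. Then $R\le2r\log_2N$. Call the remaining nodes within distance $R$ a cluster, delete those within distance $R+2r$, and repeat.

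The clusters are more than $2r$ apart and have total mass at least $\frac12$. The clusters other than the largest have total mass at least $\frac12\tau(2r(1+\log_2N))$. Assign the clusters alternately to $A$ and $B$ in decreasing order of size, and apply (a).

(c) Let $o$ be a node whose removal leaves components of mass at most $\frac12$. By repeatedly merging the two smallest, arrange the components in at most three groups of mass at most $\frac12$. One group contains a third of the nodes at distance greater than $2r$ from $o$. Apply (a) to these nodes and the complement of the group. Likewise, one group carries a third of $\sum_i\sqrt{d(i,o)}$, a sum that is at least $N\ell/2$. Apply the second bound of (a) to its complement.

(d) As in accelerated gossip~\cite{scaman}, a rescaled Chebyshev polynomial of degree $r$ equals one at $1$ and has modulus at most $2e^{-r\sqrt\varrho/2}$ on $[-1,1-\varrho]$. Evaluate it at the matrix. Row $i$ of the result is supported on $B_i(r)$, so $\frac1N\sum_i\delta_i(r;a)^2\le4e^{-r\sqrt\varrho}$ for every unit field. Both bounds follow.
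\end{proof}

By (b) and (c), the single-center version of Algorithm~\ref{alg:one}, or the zero prediction when that is better, is within $O(\log N)$ of $\ec_T^\star$ on every graph and within a constant on trees.

\begin{table}[ht]
\centering
\caption{Orders of growth for $S=1$, $\sigma=0$ and $T\ge2$}\label{tab}
\begin{tabular}{lcc}
\hline
Graph&$\ec_T^\star$&$\kappa$\\
\hline
Path&$\min\{T,N\}$&$N^{1/2}$\\
Square grid&$\min\{T,N^{1/2}\}$&$N^{1/4}$\\
Complete binary tree&$\min\{T,\log N\}$&$\sqrt{\log N}$\\
Expander&$\log\min\{T,N\}$&$1$\\
Broom&$\min\{1+TN^{-2/3},N^{2/3}\}$&$1$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} follows from the proposition. The first three graphs contain two sets of constant mass at distance of order $D$. For expanders we fix the maximum degree $q$ and the spectral gap, and the constants depend on them. Their lower bound uses (a) with a set of $\lfloor N/(2q^{2r+1})\rfloor$ nodes and the complement of its $2r$-neighborhood.

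The broom is a star with an attached path of $\lfloor N^{2/3}\rfloor$ nodes. Its first entry follows from $\tau(1)\le N^{-1/3}$ and from (a), applied to the star and the far half of the path. It has $\ell=O(1)$, so Algorithm~\ref{alg:two} attains the centralized order $\sqrt T$. In contrast, $\sqrt D\asymp N^{1/3}$. The distance to the center has variance of order $N$, so every matrix in (d) has $\varrho^{-1/4}\ge cN^{1/4}$.

\subsection{Radial Power Networks}
If communication follows the lines of a radial feeder, part (c) makes both theorems explicit. We may replace $\gamma(r)$ by $\tau(r)^2$ and $\kappa$ by $\ell$.

On such a network the lower bound of Theorem~\ref{thm:accurate} already holds with one sensor and maps that are linear in the input. To see this, let $d(A,B)>r$ and $\mu(A)\ge\frac12$. Use~\eqref{eq:prior} with $L=r+1$, $\epsilon^2=\frac18\min\{\mu(B)^2,SL/T\}$ and $\alpha=2\epsilon\mu(A)/\mu(B)$. With independent uniform signs $s_t,s_t'$, take the regressor $\xi_bs_te_b^\top$ on $A$, the regressor $\frac12(s_t'-s_t)e_0^\top$ on $B$, and zero elsewhere. Then $y(t)=\epsilon\mu(A)s_t'$.

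Every $z_i(t)$ is uncorrelated with $s_t+s_t'$. For $i\notin A$, this follows by replacing $(s_t,s_t')$ with $(-s_t',-s_t)$. For $i\in A$, it follows by reversing $\xi_b$, $s_t'$, and all the unprimed signs of the block. Hence $\ec_T\ge c\min\{S(r+1),T\mu(B)^2\}$. The proof of (c) supplies such sets with $\mu(B)\ge\tau(r)/3\ge\sqrt{\gamma(r)}/3$, which recovers~\eqref{eq:lownet}.

Finally, the upper bounds hold under any causal controller. If the total stage cost is $\Lambda$-Lipschitz in the output, the expected gap between the cumulative costs of $\bar z(t)$ and $y^\star(t)$ is at most $\Lambda\sqrt{T\ec_T}$. This is the cost of model mismatch that motivates~\cite{kcw}. The bound does not assert that the chosen inputs are optimal.

\section{Conclusion}\label{sec:end}
For bounded, linearly parameterized additive models of unrestricted dimension, the difficulty of distributed online model updates is set by how well balls of the graph can extrapolate a network average. With an accurate model, the network adds a term that is at most of order $SD$ at every horizon. With arbitrary bounded measurements and $T\ge D^2$, it multiplies the regret by $\kappa$. Three questions remain open: the minimax regret in a fixed small dimension, whether short messages attain both rates up to constants on every graph, and the optimal control regret when the inputs must also provide excitation.

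\end{document}
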